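# The Onset of Structure from Noise: Sharp Thresholds for Confirmation Bias in Particle Picking

Claude

*Autonomous unpublished manuscript*

## Abstract

In cryo-electron microscopy (cryo-EM) and tomography (cryo-ET), particles are often picked by thresholding their correlation with a bank of templates. Balanov, Zabatani and Bendory showed that a Gaussian mixture fitted to picks from pure noise reproduces the templates. Their theorem fixes the bank and the dimension, and sends first the sample size and then the threshold to infinity.

Here, we determine when the effect begins. For $L$ templates with correlations at most $\rho$ in white Gaussian noise, the worst-case critical threshold is $\sqrt{2\frac{1+\rho}{1-\rho}\log L}$. Above it, in any dimension, every population maximum-likelihood center is exponentially close to a scaled template. Below it, the conclusion can fail, and for incoherent banks all centers collapse to zero. With $M$ picks in dimension $d$ at threshold $T$, we prove that the mean squared error has the exact order $\min\{dL/M,T^2\}$, up to an exponentially small term. Finally, we identify the high-threshold limit under general elliptical noise, where only the templates of largest score variance survive. This extends the known theorem for spherical noise and corrects the one for correlated noise.

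## 1 Introduction

Cryo-EM and cryo-ET determine molecular structures by combining many noisy particle images, which must first be located in a micrograph or a tomogram. A common method scores each patch against a bank of templates and keeps the patches whose best score exceeds a threshold. A patch of noise can pass this test only by resembling a template, so averages of the accepted patches may show a molecule that was never imaged [6].

Balanov, Zabatani and Bendory [1] gave this *structure from noise* effect a mathematical form. For a fixed bank $\{x_\ell\}_{\ell=0}^{L-1}$ and $N$ spherically symmetric noise patches, their Theorem 3.1 states that the maximum-likelihood centers of a Gaussian mixture model (GMM) satisfy, after relabeling,
$$\lim_{T\to\infty}\lim_{N\to\infty}\widehat\mu_\ell/T=x_\ell\qquad\text{for every }\ell. \tag{1.1}$$
Their Theorem 3.2 asserts the same for Gaussian noise with covariance $\Sigma$, with $x_\ell$ replaced by
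$$v_\ell\triangleq \Sigma x_\ell/(x_\ell^\top\Sigma x_\ell).$$
In applications, the bank and the dimension are large while the threshold is moderate. This leads to our question:

> *How high must the threshold be, and how many particles must be picked, before pure noise reproduces the templates?*

### 1.1 Earlier work

**Selection bias.** The closest work is [1]. Besides (1.1), its Proposition 3.3 states an error bound $C_1d/M+C_2/T^2$ for large $M$ and $T$, and the proof of that proposition includes an exponential estimate for the population centers. The dependence on the bank is not tracked, and no converse is given.

**Alignment and initialization bias.** Templates also bias a reconstruction when noise is aligned to them [2], or when they initialize a clustering algorithm [3, 4]. Yin and Ling [5] study the bias caused by fitting transformations to noise. These models have no selection step.

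**Separated mixtures.** Coretto and Hennig [7] show that a misspecified mixture likelihood finds a fixed number of sufficiently separated clusters. Serov, Balanov and Bendory [8] analyze variance misspecification. For true Gaussian mixtures, separation of order $\sqrt{\log L}$ governs learnability [9, 10]. Romanov, Bendory and Ordentlich [11] found a sharp threshold for random centers, and proposed that decodability of the labels matters more than minimum distance. Our margin criterion follows this idea, for deterministic banks and a misspecified likelihood.

### 1.2 Main results and work structure

We strengthen (1.1) in three ways.

1. **Threshold.** Theorem 3.1 gives a criterion at finite $T$, with constants independent of $d$ and $L$, and a converse. Theorem 3.2 deduces the critical threshold with its sharp constant.
2. **Noise model.** Theorem 3.3 covers all the noise models of [1] under weaker assumptions. It contains (1.1), and shows that [1, Theorem 3.2] holds if and only if the variances $x_\ell^\top\Sigma x_\ell$ are all equal.
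3. **Sample size.** Theorem 3.4 gives matching upper and lower bounds for the error of the global maximum-likelihood estimator.

Section 2 formulates the problem, and Section 3 states the results. Section 4 treats 3D reconstruction, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 The template-matching selection

Let $L\ge2$, and let $x_0,\dots,x_{L-1}\in\mathbb R^d$ be distinct unit vectors. Define the scores and the acceptance region by
$$S_\ell(y)\triangleq\langle y,x_\ell\rangle,\qquad A\triangleq\{y:\max_\ell S_\ell(y)\ge T\}.$$
The picks $z_0,\dots,z_{M-1}$ are those candidate patches $y_0,\dots,y_{N-1}$ that lie in $A$. If $Y$ has the law of a candidate, we write $p\triangleq\mathbb P(Y\in A)$, and $P$ for the law of $Y$ given $Y\in A$.

### 2.2 Probabilistic models for the input patches

The candidates always form a stationary ergodic sequence, which includes the mixing sequences of [1].

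**Model 2.1 (White Gaussian noise).** $Y\sim\mathcal N(0,I_d)$.

**Model 2.2 (Elliptical noise).** $Y=\Sigma^{1/2}X$, where $\Sigma\succ0$, the law of $X$ is orthogonally invariant with unbounded support, and
$$\mathbb E[X_1\mid X_1\ge t]/t\to1\qquad(t\to\infty). \tag{2.1}$$

Model 2.2 contains all three models of [1]. It keeps their tail condition (2.8), and drops their density, moment and directional concentration assumptions.

### 2.3 Downstream reconstruction

Fix a number of classes $K$, a covariance $\Sigma_{\rm GMM}\succ0$, and positive mixing weights $w_k$ with $\max_k w_k/\min_k w_k\le\kappa$. The estimator $\widehat\mu$ is any global maximizer of
$$\sum_{i=0}^{M-1}\log\sum_{k=0}^{K-1}w_k\,\mathcal N(z_i;\mu_k,\Sigma_{\rm GMM}).$$
A *population maximizer* $\mu^\star$ maximizes the corresponding expectation under $P$. As $N\to\infty$, $\widehat\mu$ approaches the set of population maximizers almost surely (Lemma A.1). Statements about $\mu^\star$ therefore describe the inner limit in (1.1).

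**Assumption 2.3.** Model 2.1 holds, $K=L$, $\Sigma_{\rm GMM}=I_d$, and $T\ge1$.

By whitening, this also covers $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma_{\rm GMM}=\Sigma$ and templates scaled so that $x_\ell^\top\Sigma x_\ell=1$.

Let $\varphi$ and $Q$ be the standard normal density and upper tail. Set
$$q\triangleq Q(T),\qquad \lambda\triangleq\varphi(T)/q\in(T,T+1/T),\qquad m_\ell\triangleq\lambda x_\ell .$$
We measure the worst-class error and the average error by
$$\Delta(\mu)\triangleq\min_\pi\max_\ell\|\mu_{\pi(\ell)}-m_\ell\|,\qquad 
\mathcal E(\mu)\triangleq\min_\pi\frac1L\sum_\ell\min\{\|\mu_{\pi(\ell)}-m_\ell\|^2,T^2\},$$
where $\pi$ ranges over permutations. In this notation, (1.1) reads $\Delta(\mu^\star)=o(T)$.

### 2.4 The margin of a template bank

With $\xi\sim\mathcal N(0,I_d)$, define
$$h_\ell(y)\triangleq\frac1\lambda\log\sum_{k\ne\ell}e^{\lambda S_k(y)},\qquad s_\ell\triangleq\lambda-\mathbb E\,h_\ell(m_\ell+\xi),\qquad s\triangleq\min_\ell s_\ell .$$
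We call $s$ the *margin*. For a noisy copy of $m_\ell$, the number $s_\ell$ is the expected lead of its own score over a soft maximum of the other scores.

We also use the *multiplicity* $Lq/p$. It is the expected number of templates whose score reaches $T$ on a picked patch.

## 3 Theoretical results

### 3.1 Population analysis under white noise

Our main result says that the sign of the margin decides whether the templates are reproduced. It is proved in Appendices B.1–B.3.

**Theorem 3.1 (Margin criterion).** *Under Assumption 2.3, the following hold for every $d$, every bank, and every population maximizer.*

1. *There is $C_0=C_0(\kappa)$ such that $s\ge C_0\sqrt T$ implies*
$$\Delta(\mu^\star)\le e^{-s^2/1024}.$$
2. *Let $a\in(0,1]$ and $\delta=a^2/500$. If $s\le-aT$, $Lq/p\le e^{\delta T^2}$ and $T\ge T_0(a,\kappa)$, then $\Delta(\mu^\star)>\delta T$.*

A bank has *coherence at most* $\rho\in[0,1)$ if $\langle x_k,x_\ell\rangle\le\rho$ for all $k\ne\ell$. Put
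$$T_*\triangleq\sqrt{2\,\frac{1+\rho}{1-\rho}\,\log L}.$$
The next result is proved in Appendix B.4.

**Theorem 3.2 (Critical threshold).** *Suppose Assumption 2.3 holds, and fix $\kappa$ and $\varepsilon\in(0,1)$.*

1. *If the coherence is at most $\rho$ and $T\ge T_*$, then $s\ge(1-\rho)(T-T_*)-1$. Hence there are $c,T_0>0$, depending only on $\varepsilon,\rho,\kappa$, such that*
$$T\ge\max\{(1+\varepsilon)T_*,\,T_0\}\quad\Longrightarrow\quad\Delta(\mu^\star)\le e^{-cT^2}.$$
2. *For every $\rho\in(0,1)$ with $\varepsilon<\rho/(1+\rho)$, there are banks of coherence $\rho$ for which $\liminf_{L\to\infty}\Delta(\mu^\star)/T>0$ at $T=(1-\varepsilon)T_*$.*
3. *For every sequence of banks with $L\to\infty$ and $\rho\to0$, if $T\le(1-\varepsilon)\sqrt{2\log L}$, then $\max_k\|\mu_k^\star\|\to0$ faster than any power of $1/L$.*

For incoherent banks the bias is thus all or nothing. Just below $\sqrt{2\log L}$ every class center is blank, and just above it every class center is a scaled template.

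**The bias mechanism.** Comparing clusters in pairs does not reach this threshold. For an orthonormal bank at $T=T_*$, the means are about $2\sqrt{\log L}$ apart, so the usual union bound $Le^{-\|m_k-m_\ell\|^2/8}$ has order $\sqrt L$.

We use instead that most picks lie in $L$ regions at mutual distance at least $s/2$. By Gaussian isoperimetry, a fitted component can give appreciable mass to only one of these regions, wherever its center lies and however large $L$ is. Each template therefore needs its own component. A swap argument, in the spirit of local-search analyses of $K$-means [13], then controls every individual center.

### 3.2 Population analysis under elliptical noise

The following theorem, proved in Appendix B.5, allows any fitted covariance and any weights.

**Theorem 3.3 (Surviving templates).** *Under Model 2.2, fix the bank, $\Sigma_{\rm GMM}$ and the weights. Let $\sigma_\ell^2\triangleq x_\ell^\top\Sigma x_\ell$ and*
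$$\mathcal V\triangleq\{v_\ell:\sigma_\ell=\max_k\sigma_k\}.$$
*If $K\ge|\mathcal V|$, then the set $\{\mu_k^\star/T\}_k$ converges to $\mathcal V$ in Hausdorff distance as $T\to\infty$. In particular, for $K=L$, the rescaled centers converge to $v_0,\dots,v_{L-1}$ up to relabeling if and only if all $\sigma_\ell$ are equal.*

For example, take windows of length two from the process $(g_t+g_{t+1})/\sqrt2$, with $g_t$ independent standard normals. The templates $x_\pm=(1,\pm1)/\sqrt2$ have score variances $3/2$ and $1/2$, and $v_\pm=x_\pm$. All hypotheses of [1, Theorem 3.2] hold, yet both rescaled centers converge to $x_+$.

The proof in [1] treats each template's share of the picks as a positive constant. In this example, the share of $x_-$ decays exponentially in $T^2$.

### 3.3 Finite-sample analysis

The last theorem is proved in Appendix B.6.

**Theorem 3.4 (Exact order of the error).** *Suppose Assumption 2.3 holds with independent candidates, and condition on $M$. Fix $a,\alpha\in(0,1)$. There are $c,C>0$, depending only on $a,\alpha,\kappa$, such that if $s\ge aT$, $T\ge C$ and $M\ge CL\log L$, then with probability at least $1-\alpha$,*
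$$\mathcal E(\widehat\mu)\le C\min\{dL/M,\,T^2\}+e^{-s^2/512}.$$
*If also $d\ge C\log L$, then with probability at least $1-\alpha$,*
$$\mathcal E(\widehat\mu)\ge c\min\{dL/M,\,T^2\}-e^{-s^2/512}.$$

By Theorem 3.2, the margin hypothesis holds for all large $T\ge(1+\varepsilon)T_*$, with $a$ depending on $\varepsilon$ and $\rho$.

The theorem replaces the iterated limit by a joint one. Let $d,L,M,T$ vary with $s\ge aT$, $T\to\infty$ and $M/(L\log L)\to\infty$. Then
$$\mathcal E(\widehat\mu)/T^2\to0\ \text{ in probability}\quad\Longleftrightarrow\quad MT^2/(dL)\to\infty.$$
For necessity, note that $d/\log L\to\infty$ along any subsequence on which $MT^2/(dL)$ is bounded, so the lower bound applies there.

## 4 Applications to cryo-EM and cryo-ET

In 3D reconstruction, the templates are $x_\ell=\Pi(R_\ell\cdot V_{\rm template})$. Here the $R_\ell$ are rotations, and $\Pi$ is the tomographic projection in cryo-EM or the identity in cryo-ET. As in [1, Corollary 4.2], reconstruction uses the same rotations. It therefore maximizes the GMM likelihood subject to $\mu_k=\Pi(R_k\cdot V)$. The following finite-threshold result is proved in Appendix C.

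**Corollary 4.1.** *Suppose Assumption 2.3 holds with uniform weights, and $s\ge C_0\sqrt T$. Every population maximizer $V^\star$ satisfies, for some permutation $\pi$,*
$$\frac1L\sum_\ell\min\big\{\|\Pi(R_{\pi(\ell)}\cdot V^\star)-\lambda x_\ell\|^2,\,s^2\big\}\le e^{-s^2/512}.$$
*If $\Pi=I$ and rotations act isometrically, then $\|V^\star-\lambda R\cdot V_{\rm template}\|\le e^{-s^2/1024}$ for some $R\in\mathsf{SO}(3)$.*

## 5 Discussion and outlook

**Choice of threshold.** For incoherent banks, $\sqrt{2\log L}$ is also the typical best score of a noise patch. To first order, then, any threshold high enough to reject most noise is high enough to reproduce the templates.

**Colored noise.** Without whitening, noise may reproduce only a few templates and fill the remaining classes with near-copies of them. The absence of some templates from the class averages is therefore no evidence of true signal.

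**Limitations and future work.** The sharp thresholds require Gaussian noise and a matched covariance. The constants $C_0$ and $T_0$ are not optimized, and do not certify the values $T\approx4$ simulated in [1]. Theorem 3.4 controls an average over classes. All results concern global maximizers with fixed weights. Estimated weights, mismatched rotation grids, and the behavior inside the critical window remain open.

# Appendix

**Appendix organization.** Appendix A collects general tools. Appendix B proves Theorems 3.1–3.4, and Appendix C proves Corollary 4.1.

**Notation.** We write $t^+=\max\{t,0\}$, $\log^+t=(\log t)^+$, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

## A Preliminaries

### A.1 Two properties of the likelihood

Let $|z|^2\triangleq z^\top\Sigma_{\rm GMM}^{-1}z$ and $F(z)\triangleq\sum_kw_ke^{-|z-\mu_k|^2/2}$. Let $F_{-j}$ be the same sum without class $j$. The first lemma is Wald's consistency argument [17].

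**Lemma A.1.** *If $\mathbb E\|Y\|^2<\infty$ and $p>0$, then population maximizers exist, and the distance from $\widehat\mu$ to the set of them tends to zero almost surely as $N\to\infty$.*

*Proof.* Allow centers at $\infty$, where they contribute zero to $F$. Then $\mathbf 1_A\log F$ is a continuous $[-\infty,0]$-valued function of $\mu$ on a compact space, and it is integrable when the centers are finite. Its expectation is upper semicontinuous, so it attains its maximum. No maximizer has a center at $\infty$, because moving that center to $0$ increases $F$.

By monotone convergence, each non-maximizer has a neighborhood $U$ such that $\mathbb E\sup_U\mathbf 1_A\log F$ is below the maximum. Finitely many such $U$ cover the complement of any open neighborhood of the maximizers. Apply the ergodic theorem to each of them and to one maximizer. ∎

**Lemma A.2.** *If $K\ge2$, then at a population maximizer $\mathbb E_P\log(F/F_{-j})\ge1/(2\kappa K)$ for every $j$.*

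*Proof.* For $k\ne j$, let $r_k(z)$ be the fraction of $F_{-j}(z)$ contributed by class $k$. Some $k$ has $\mathbb E_Pr_k\ge1/K$. Moving $\mu_j$ onto $\mu_k$ replaces $F$ by $F_{-j}(1+r_kw_j/w_k)$. This cannot increase the objective, and $\log(1+r_k/\kappa)\ge r_k/(2\kappa)$. ∎

### A.2 Gaussian tools

Under Assumption 2.3, let $\gamma_\mu\triangleq\mathcal N(\mu,I_d)$, $\gamma\triangleq\gamma_0$, and
$$f_\mu(y)\triangleq\frac{d\gamma_\mu}{d\gamma}(y)=e^{\langle\mu,y\rangle-\|\mu\|^2/2}.$$
In this setting we rescale $F$ by a factor that does not depend on the centers, and write
$$F=\sum_k\omega_kf_{\mu_k},\qquad\omega_k\triangleq w_k/\min_jw_j\in[1,\kappa].$$

Let $H_\ell\triangleq\{S_\ell\ge T\}$. Partition $A$ into cells $\mathcal C_\ell\subset H_\ell$ according to the largest score. Let $P_\ell$ and $\mathbb E_\ell$ refer to $\gamma$ conditioned on $H_\ell$, which has mean $m_\ell$. Let $\bar{\mathbb E}_\ell$ refer to $\gamma$ conditioned on $\mathcal C_\ell$. Then
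$$\mathbb E_P\,g=\frac qp\sum_\ell\mathbb E_\ell[g;\mathcal C_\ell]. \tag{A.1}$$

We use three classical facts.

- **Concentration** [14, 15]. If $g$ is 1-Lipschitz, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2/2}$ under $\gamma_\mu$. The same holds under $P_\ell$, which is a 1-Lipschitz image of $\gamma$. Hence $\operatorname{Var}g\le1$, and $\mathbb P(g-\mathbb Eg\ge t)\le e^{-t^2/2}$ for $t\ge0$.
- **Isoperimetry** [14]. If two Borel sets are at distance at least $t$, then one of them has $\gamma_\mu$-measure at most $Q(t/2)\le\frac12e^{-t^2/8}$.
- **Slepian's inequality** [18]. For a centered Gaussian vector with unit variances, increasing the correlations cannot decrease the probability that all coordinates are below $T$.

**Lemma A.3.** *For every $\mu\in\mathbb R^d$, every Borel set $E$, and every 1-Lipschitz $g$,*
$$|\mathbb E_\ell\, g-\mathbb E g(m_\ell+\xi)|\le2, \tag{A.2}$$
$$\mathbb E_\ell[f_\mu/f_{m_\ell};E]\le9T\gamma_\mu(E), \tag{A.3}$$
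$$\mathbb E_\ell(f_\mu/f_{m_\ell})^{1/2}\le e^{-\|\mu-m_\ell\|^2/8}. \tag{A.4}$$

*Proof.* For (A.2), couple the two laws so that their components orthogonal to $x_\ell$ agree. The remaining coordinates both have mean $\lambda$ and variance at most one.

Next,
$$e^{\lambda^2/2-\lambda T}=\sqrt{2\pi}\,\lambda\, e^{(\lambda-T)^2/2}\,q\le9Tq. \tag{A.5}$$
Thus $1/f_{m_\ell}\le9Tq$ on $H_\ell$, which gives (A.3).

Finally,
$$\log(f_{m+e}/f_m)(y)=\langle e,y-m\rangle-\|e\|^2/2, \tag{A.6}$$
so concentration gives (A.4). ∎

Since $h_\ell\ge S_k$ for $k\ne\ell$, we always have
$$s\le\lambda(1-\langle x_k,x_\ell\rangle)\le\|m_k-m_\ell\|\le2\lambda\le4T. \tag{A.7}$$
When $s\ge C_0\sqrt T$, we put $\eta\triangleq e^{-s^2/32}$. In that case $s\ge C_0$ and $s/4\le T\le s^2$. Taking $C_0$ large therefore makes $T$ large, and makes any given polynomial in $T$ and $\kappa$ smaller than any given negative power of $\eta$. We use this without further comment.

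**Lemma A.4.** *Let $s\ge C_0\sqrt T$, and define $B_\ell\triangleq H_\ell\cap\{h_\ell\le T-s/2\}\subset\mathcal C_\ell$.*

1. *$P_\ell(B_\ell)\ge1-\eta$, $\ \mathbb E_\ell(h_\ell-T+s/2)^+\le\eta$, and $2L\le e^{T^2}$.*
2. *If $\|\mu-m_\ell\|\le s/2$, then $\gamma_\mu(\bigcup_{k\ne\ell}H_k)\le\eta$.*
3. *For every $\mu\in\mathbb R^d$ and every nonempty set $J$ of template indices, there is $o\in J$ with $\sum_{\ell\in J\setminus\{o\}}\gamma_\mu(B_\ell)\le\eta$.*

*Proof.* The gradient of $h_\ell$ is a convex combination of unit vectors, so $h_\ell$ is 1-Lipschitz. By (A.2),
$$\mathbb E_\ell h_\ell\le T-s+3\le T-3s/4.$$
The tail bound and its integral give the first two claims of part 1. The sets $B_\ell$ are disjoint, so $Lq(1-\eta)\le1$, which gives the third.

In part 2, the mean of $h_\ell$ under $\gamma_\mu$ is at most $\lambda-s/2\le T-s/4$, while $h_\ell\ge T$ on the union. Concentration applies again.

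For part 3, let $k\ne\ell$. We have $S_\ell\ge T$ on $B_\ell$ and $S_\ell\le h_k\le T-s/2$ on $B_k$. The sets are thus at mutual distance at least $s/2$. Order their $\gamma_\mu$-masses as $b_1\ge b_2\ge\cdots$, and form the union of the odd-ranked sets and the union of the even-ranked sets. The second union has the smaller mass, so isoperimetry gives $b_2+b_4+\cdots\le\eta/2$. Also $b_3+b_5+\cdots\le b_2+b_4+\cdots$. ∎

## B 2D classification

### B.1 A matching inequality

Both the population bound and the finite-sample bounds rest on the next proposition. It places no restriction on the centers.

**Proposition B.1.** *Let $s\ge C_0\sqrt T$. Let $J$ be a set of $b\ge1$ template indices, $I$ a set of $b$ class indices, and $F_I\triangleq\sum_{k\in I}\omega_kf_{\mu_k}$. There is a bijection $\pi:J\to I$ such that, with $r_\ell\triangleq\|\mu_{\pi(\ell)}-m_\ell\|$ and for all $\theta_\ell\in[1/2,2]$,*
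$$\sum_{\ell\in J}\theta_\ell\log\bar{\mathbb E}_\ell\Big(\eta+\frac{F_I}{\omega_{\pi(\ell)}f_{m_\ell}}\Big)^{1/2}\le-\frac1{512}\sum_{\ell\in J}\min\{r_\ell^2,s^2\}+b\,\eta^{1/8}.$$

*Proof.*

**Step 1: The matching.** Assign each $k\in I$ to the index $o(k)\in J$ that Lemma A.4(3) gives for $\mu_k$. Let $O_\ell\triangleq\{k:o(k)=\ell\}$. If $O_\ell\neq\emptyset$, let $\pi(\ell)$ be the member of $O_\ell$ whose center is closest to $m_\ell$. Extend $\pi$ to a bijection arbitrarily. If $b_0$ of the sets $O_\ell$ are empty, then
$$\sum_{\ell\in J}(|O_\ell|-1)^+=b_0. \tag{B.1}$$

**Step 2: One cell.** Let
$$a_\ell\triangleq\mathbb E_\ell\big[(\eta+F_I/(\omega_{\pi(\ell)}f_{m_\ell}))^{1/2};\mathcal C_\ell\big].$$
We use subadditivity of the square root. To each class in $O_\ell$, apply (A.4). To the sum of the other classes, apply Cauchy–Schwarz and (A.3), separately on $B_\ell$ and on $\mathcal C_\ell\setminus B_\ell$. The latter set has $P_\ell$-measure at most $\eta$. This gives
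$$a_\ell\le\sum_{k\in O_\ell}(\omega_k/\omega_{\pi(\ell)})^{1/2}e^{-\|\mu_k-m_\ell\|^2/8}+\delta_\ell,$$
where
$$\delta_\ell\triangleq\sqrt\eta+\Big(9\kappa T\sum_{k\in I\setminus O_\ell}\gamma_{\mu_k}(B_\ell)\Big)^{1/2}+\Big(9\kappa T\eta\sum_{k\in I}\gamma_{\mu_k}(\mathcal C_\ell)\Big)^{1/2}.$$
Summed over $\ell\in J$, the first inner sum is at most $b\eta$, by the choice of $o(k)$. The second is at most $b$, because the cells are disjoint. By Cauchy–Schwarz,
$$\sum_{\ell\in J}\delta_\ell\le7b\sqrt{\kappa T\eta}.$$

**Step 3: Summation.** Let $\zeta\triangleq\eta^{1/4}=e^{-s^2/128}$. If $O_\ell\ne\emptyset$, then
$$a_\ell\le\big(1+\sqrt\kappa(|O_\ell|-1)\big)\max\{e^{-r_\ell^2/8},\zeta\}\,(1+\delta_\ell/\zeta),$$
and hence
$$\log a_\ell\le\sqrt\kappa(|O_\ell|-1)-\min\{r_\ell^2,s^2\}/128+\delta_\ell/\zeta.$$
If $O_\ell=\emptyset$, then $\log a_\ell\le\log\delta_\ell\le-s^2/128+\delta_\ell/\zeta$.

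Multiply by $\theta_\ell$ and sum. By (B.1), the terms $\sqrt\kappa(|O_\ell|-1)$ contribute at most $2\sqrt\kappa\, b_0\le b_0s^2/512$. This uses at most half of the negative contribution $-b_0s^2/256$ of the empty sets. The terms $\delta_\ell/\zeta$ contribute at most $14b\sqrt{\kappa T}\,\eta^{1/4}$. Dividing each $a_\ell$ by $P_\ell(\mathcal C_\ell)\ge1-\eta$ adds at most $4b\eta$. These last two errors total at most $b\eta^{1/8}$. ∎

### B.2 Proof of Theorem 3.1(1)

**Step 1: The swap.** Let $\tau\triangleq\eta^{1/32}=e^{-s^2/1024}$. By (A.7), the closed balls of radius $\tau$ around the $m_\ell$ are disjoint. Call a template *settled* if its ball contains a center, and select one such center $m_\ell+e_\ell$.

Let $J$ be the set of unsettled templates, and $I$ the set of unselected classes. Suppose that $b=|J|=|I|\ge1$. Take $\pi$ from Proposition B.1, and put
$$D\triangleq\sum_{\ell\in J}\min\{r_\ell^2,s^2\}\ge b\tau^2.$$
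Move $\mu_{\pi(\ell)}$ to $m_\ell$ for every $\ell\in J$, and call the new mixture $\widetilde F$. Optimality and (A.1) give
$$0\le\sum_\ell\mathbb E_\ell[\log(F/\widetilde F);\mathcal C_\ell]. \tag{B.2}$$

**Step 2: The selected centers.** Define $W\geq1$ by
$$\log W\triangleq\max_{j\notin J}|\log(f_{m_j+e_j}/f_{m_j})|,$$
with $W=1$ if no template is settled. By (A.6), $\log W$ is $\tau$-Lipschitz. By (A.2) and the standard bound on Gaussian maxima,
$$\mathbb E_\ell\log W\le\tau\big(\sqrt{2\log(2L)}+2\lambda+3\big)\le1/4.$$
Since $\log2-1/4>0.4$, concentration gives
$$\sum_\ell\mathbb E_\ell\log^+(W/2)\le Le^{-0.08/\tau^2}\le\eta. \tag{B.3}$$

**Step 3: Settled cells.** Let $\ell\notin J$. We have $F\le\widetilde F+F_I$ and $\widetilde F\ge f_{m_\ell}/W$. Therefore
$$\log(F/\widetilde F)\le\log(1+WF_I/f_{m_\ell})\le 2F_I/f_{m_\ell}+\log^+(W/2).$$
By (A.3), the first term contributes to (B.2) at most
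$$18\kappa T\sum_{j\in J}\gamma_{\mu_{\pi(j)}}\Big(\bigcup_{\ell\notin J}\mathcal C_\ell\Big)\le18\kappa T\Big(b\eta+\frac{4D}{s^2}\Big)\le18\kappa Tb\eta+\frac D{512}.$$
The first inequality uses Lemma A.4(2) when $r_j\le s/2$, and the fact that at most $4D/s^2$ indices have $r_j>s/2$. The second uses $s^2\ge C_0^2T$.

**Step 4: Unsettled cells.** Let $\ell\in J$. Then $\widetilde F\ge\omega_{\pi(\ell)}f_{m_\ell}$. On $\mathcal C_\ell$,
$$(F-F_I)/f_{m_\ell}\le\kappa We^{\lambda(h_\ell-T)}\le\eta\,(W/2)\,e^{\lambda(h_\ell-T+s/2)},$$
because $2\kappa e^{-\lambda s/2}\le2\kappa e^{-s^2/4}\le\eta$. It follows that
$$\log\frac F{\widetilde F}\le\log\Big(\eta+\frac{F_I}{\omega_{\pi(\ell)}f_{m_\ell}}\Big)+\log^+\frac W2+\lambda(h_\ell-T+s/2)^+.$$
Apply Jensen's inequality and Proposition B.1 with $\theta_\ell=P_\ell(\mathcal C_\ell)$. The first term then contributes at most $-D/256+2b\eta^{1/8}$ to (B.2). The last term contributes at most $\lambda b\eta$, by Lemma A.4(1).

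**Step 5: Conclusion.** Combining (B.2) and (B.3) with Steps 3 and 4,
$$0\le-D/512+3b\eta^{1/8}\le b(-\tau^2/512+3\tau^4)<0.$$
This is a contradiction, so every template is settled. ∎

### B.3 Proof of Theorem 3.1(2)

Suppose that, after relabeling, $\|\mu_k^\star-m_k\|\le\delta T$ for all $k$. Choose $j$ with $s_j\le-aT$. By Lemma A.2,
$$\int_A\log(F/F_{-j})\,d\gamma\ge\frac p{2\kappa L}\ge\frac{q\,e^{-\delta T^2}}{2\kappa}. \tag{B.4}$$
We show that the integral is smaller than this for large $T$.

**Step 1: Reduction to the exact centers.** Let
$$\log W\triangleq\max_k|\log(f_{\mu_k^\star}/f_{m_k})|,\qquad U\triangleq e^{\lambda(S_j-h_j)}.$$
Then $F/F_{-j}\le1+\kappa W^2U$, so
$$\log(F/F_{-j})\le\kappa e^{10\delta T^2}\log(1+U)+2(\log W-5\delta T^2)^+.$$
The multiplicity bound gives $2L\le e^{T^2}$. By (A.6), $\log W$ is $\delta T$-Lipschitz, and its mean under $\gamma$ is at most
$$\delta T(\sqrt2\,T+\lambda+\delta T/2)\le3\delta T^2.$$
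Concentration yields $\int(\log W-5\delta T^2)^+d\gamma\le e^{-2T^2}$.

**Step 2: The region $A\setminus H_j$.** Here $h_j\ge T$, and (A.5) gives $U\le9Tq\,f_{m_j}e^{-\lambda(h_j-T)}$. Under $\gamma_{m_j}$, the mean of $h_j$ is at least $T+aT$. Splitting according to whether $h_j\ge T+aT/2$, we obtain
$$\int_{A\setminus H_j}\log(1+U)\,d\gamma\le9Tq\big(e^{-aT^2/2}+e^{-a^2T^2/8}\big).$$

**Step 3: The region $H_j$.** The function $S_j-h_j$ is 2-Lipschitz. By (A.2), its mean under $P_j$ is at most $s_j+2\le-aT/2$. Use $\log(1+U)\le U^t/t$ with $t=aT/(8\lambda)\le1$. Concentration gives
$$\int_{H_j}\log(1+U)\,d\gamma\le(16/a)\,q\,e^{-a^2T^2/32}.$$

For large $T$, the integral in (B.4) is therefore at most
$$\kappa q\,e^{(10\delta-a^2/40)T^2}+2e^{-2T^2}.$$
Since $11\delta<a^2/40$, this contradicts (B.4). ∎

### B.4 Proof of Theorem 3.2

Write $t_L\triangleq\sqrt{2\log L}$, and note that $(1-\rho)T_*=\sqrt{1-\rho^2}\,t_L$.

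**Part 1.** Fix $\ell$, and let $\rho_k\triangleq\langle x_k,x_\ell\rangle$. Removing the component of $\xi$ along $x_\ell$ changes $\mathbb Eh_\ell(m_\ell+\xi)$ by at most one. For $0<\beta\le\lambda$ we have $h_\ell\le\beta^{-1}\log\sum_{k\ne\ell}e^{\beta S_k}$. Jensen's inequality therefore gives
$$\mathbb Eh_\ell(m_\ell+\xi)\le1+\frac1\beta\log\sum_{k\ne\ell}e^{\beta\lambda\rho_k+\beta^2(1-\rho_k^2)/2}\le1+\rho\lambda+\frac{\log L}\beta+\frac{\beta(1-\rho^2)}2.$$
The second inequality holds because the exponent is nondecreasing in $\rho_k\le1$. Choose $\beta=t_L/\sqrt{1-\rho^2}\le T_*\le\lambda$. Then $s\ge(1-\rho)(\lambda-T_*)-1$, and Theorem 3.1(1) gives the rest.

**Part 2.** Take orthonormal vectors $e_0,\dots,e_{L-1}$, and set
$$x_0=e_0,\qquad x_k=\rho e_0+\sqrt{1-\rho^2}\,e_k\quad(k\ge1).$$
Since $h_0\ge\max_{k\ge1}S_k$,
$$s_0\le(1-\rho)\lambda-(1+o(1))\sqrt{1-\rho^2}\,t_L=-(\varepsilon+o(1))(1-\rho)T_*.$$

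It remains to bound the multiplicity. Under $P_k$ with $k\ge1$, the coordinate along $e_0$ has mean $\rho\lambda$ and variance at most one. The coordinates along $e_j$, $j\notin\{0,k\}$, are independent standard normals. Hence
$$\max_{j\notin\{0,k\}}S_j=\rho^2T+\sqrt{1-\rho^2}\,t_L+O_{\mathbb P}(1).$$
This is below $T$ with probability tending to one, because $\sqrt{1-\rho^2}\,T/t_L=(1-\varepsilon)(1+\rho)>1$. The corresponding subsets of the $H_k$ are disjoint, so $p\ge(L-1)q/2$ for large $L$. Thus $Lq/p\le4$, and Theorem 3.1(2) applies.

**Part 3.** Let $g,g_0,\dots,g_{L-1}$ be independent standard normals. We may assume $\rho>0$. By Slepian's inequality, for large $L$,
$$1-p\le\mathbb P\big(\sqrt\rho\,g+\sqrt{1-\rho}\,\max_\ell g_\ell<T\big)\le Q\Big(\frac{\varepsilon t_L}{4\sqrt\rho}\Big)+\exp\big(-LQ((1-\varepsilon/2)t_L)\big).$$
Both terms decay faster than any power of $1/L$.

Let $\gamma^\star\triangleq\sum_kw_k\gamma_{\mu_k^\star}$. Comparing with the configuration in which all centers are zero gives
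$$D_{\rm KL}(P\|\gamma^\star)\le D_{\rm KL}(P\|\gamma)=\log(1/p)\le2(1-p).$$
Pinsker's inequality and $d_{\rm TV}(P,\gamma)=1-p$ then yield $d_{\rm TV}(\gamma^\star,\gamma)\le2\sqrt{1-p}$. Integrating $\cos\langle u,y\rangle$ against both laws, we obtain
$$e^{-\|u\|^2/2}\sum_kw_k\big(1-\cos\langle u,\mu_k^\star\rangle\big)\le4\sqrt{1-p}.$$
For a given $k$, choose $\|u\|\le1$ with $\langle u,\mu_k^\star\rangle=\min\{\|\mu_k^\star\|,1\}$. Since $1-\cos t\ge t^2/3$ on $[0,1]$ and $w_k\ge1/(\kappa L)$,
$$\min\{\|\mu_k^\star\|,1\}^2\le20\kappa L\sqrt{1-p}.\qquad∎$$

### B.5 Proof of Theorem 3.3

We use $F$ and the norm $|\cdot|$ of Appendix A.1. Rescale $X$ and $\Sigma$ so that $\max_\ell\sigma_\ell=1$. With $G(t)\triangleq\mathbb P(X_1\ge t)$, we have $G(T)\le p\le LG(T)$.

**Step 1: Localization.** Localization of large elliptical vectors is familiar in extreme value theory; see, for example, [16]. We need the following form. For every $c>1$,
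$$\mathbb E[\|X\|^2;\|X\|\ge ct]=o(t^2G(t)). \tag{B.5}$$

By (2.1) and Markov's inequality, $G(ct)/G(t)\to0$. In particular $G(2t)\le G(t)/8$ for large $t$, and a dyadic sum gives $\mathbb E[X_1^2;X_1\ge t]\le8t^2G(t)$. Choose finitely many unit vectors $u$ such that $\max_u\langle x,u\rangle\ge\|x\|/\sqrt c$ for all $x$. Summing over them bounds the left side of (B.5) by $O(t^2G(\sqrt c\,t))$. This proves (B.5), and also $\mathbb E\|Y\|^2<\infty$.

Let $u_\ell\triangleq\Sigma^{1/2}x_\ell$. The closed set $\{x:\max_\ell\langle x,u_\ell\rangle\ge1\}$ meets the closed unit ball exactly at those $u_\ell$ with $\sigma_\ell=1$. For these, $\Sigma^{1/2}u_\ell=v_\ell$.

Put $D\triangleq\min_{v\in\mathcal V}|Y/T-v|$. By compactness, for each $\varepsilon>0$ there is $\beta>0$ such that $Y\in A$ and $D>\varepsilon/4$ force $\|X\|\ge(1+2\beta)T$. Hence (B.5) gives
$$\mathbb E[1+D^2;\,Y\in A,\,D>\varepsilon/4]=o\big(G((1+\beta)T)\big). \tag{B.6}$$

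Next fix $v_\ell\in\mathcal V$, $t\ge1$ and $r>0$. On the half-space $\langle X,u_\ell\rangle\ge tT$, the inequality $|Y/T-tv_\ell|>r$ forces $\|X\|\ge ctT$ for some $c>1$. Thus, for large $T$,
$$\mathbb P(Y\in A,\ |Y/T-tv_\ell|\le r)\ge G(tT)/2. \tag{B.7}$$

**Step 2: Every point of $\mathcal V$ attracts a center.** By (B.6), $\mathbb E_PD^2\to0$. Comparing $\mu^\star$ with a configuration that contains $T\mathcal V$ gives
$$\mathbb E_P\min_k|Y-\mu_k^\star|^2\le T^2\,\mathbb E_PD^2+2\log(\kappa K)=o(T^2).$$
By (B.7) with $t=1$, $Y/T$ falls in any fixed neighborhood of $v\in\mathcal V$ with $P$-probability at least $1/(2L)$, for large $T$. Hence $\min_k|\mu_k^\star/T-v|\to0$.

**Step 3: No center stays away from $\mathcal V$.** Suppose that, along a sequence $T\to\infty$, some $\mu_j^\star/T$ is at distance at least $\varepsilon$ from $\mathcal V$. By Step 2, $K\ge2$, and eventually
$$F_{-j}\ge(\kappa K)^{-1}e^{-T^2(D+\varepsilon/4)^2/2}.$$
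On $\{D\le\varepsilon/4\}$ we have $|Y-\mu_j^\star|\ge3\varepsilon T/4$, so $\log(F/F_{-j})\to0$ uniformly there. Everywhere, $\log(F/F_{-j})=O(T^2(1+D^2))$. By (B.6),
$$R\triangleq\mathbb E[\log(F/F_{-j});Y\in A]=o(p)+o\big(T^2G((1+\beta)T)\big). \tag{B.8}$$

Lemma A.2 gives $R\ge p/(2\kappa K)$. For a second lower bound, fix $v\in\mathcal V$ and let $r\triangleq\beta|v|/(2K)$. The $K+1$ open balls of radius $r$ around the points $(1+i\beta/K)v$, $0\le i\le K$, are disjoint. One of them, centered at $tv$ say, contains no rescaled center.

Move $\mu_j^\star$ to $Ttv$, and call the new mixture $\widetilde F$. Then $\widetilde F\ge F_{-j}$ everywhere. Where $|Y/T-tv|\le r/4$, we have $\log(\widetilde F/F_{-j})\ge r^2T^2/4-\log(\kappa K)$. Optimality and (B.7) give
$$R\ge r^2T^2G((1+\beta)T)/16$$
for large $T$. The two lower bounds together contradict (B.8).

This proves Hausdorff convergence. The final assertion follows because distinct unit vectors $x_\ell$ give distinct $v_\ell$. ∎

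### B.6 Proof of Theorem 3.4

We combine Proposition B.1 with a weighted union bound for square-root likelihood ratios, a device of Barron and Cover [12]. Constants depend only on $a,\alpha,\kappa$. They are chosen so that each of the five exceptional events below has probability at most $\alpha/5$. We abbreviate $\mathcal E(\widehat\mu)$ to $\mathcal E$.

**Step 1: Conditioning on the cells.** Let $\ell_i$ be the index of the cell containing $z_i$. Let $n_\ell$ and $\bar z_\ell$ be the number and the average of the picks in $\mathcal C_\ell$, and let $n\triangleq M/L$. Since $(1-\eta)q\le\gamma(\mathcal C_\ell)\le q$, Chernoff's bound gives $n/2\le n_\ell\le2n$ for all $\ell$, outside an exceptional event. Condition on such labels. The picks remain independent.

Let $\mathcal L(\mu)\triangleq\sum_i\log F(z_i)$, and define
$$\mathcal L_0\triangleq\max_\pi\sum_i\log\big(\omega_{\pi(\ell_i)}f_{m_{\ell_i}}(z_i)\big).$$
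Placing the centers at the averages $\bar z_\ell$ shows that
$$\Gamma\triangleq\mathcal L(\widehat\mu)-\mathcal L_0\ge\frac12\sum_\ell n_\ell\|\bar z_\ell-m_\ell\|^2\ge0. \tag{B.9}$$
Apply Markov's inequality to the positive sums $\sum_iS_{\ell_i}(z_i)$ and $\sum_i\|z_i\|^2$. Outside two further exceptional events,
$$\mathcal L_0\le CMT^2,\qquad\max_i\|z_i\|^2\le CMdT^2. \tag{B.10}$$
For a deterministic configuration $u$, Proposition B.1 with all indices and $\theta_\ell=n_\ell/n$ gives
$$\mathbb E\,e^{(\mathcal L(u)-\mathcal L_0)/2}\le\exp\big(-a^2M\mathcal E(u)/512+M\eta^{1/8}\big). \tag{B.11}$$

**Step 2: A weighted net.** Fix $\epsilon\in(0,T/4]$. Let $\mathsf N_{\ell,0}\triangleq\{m_\ell\}$. For $j\ge1$, let $\mathsf N_{\ell,j}$ be a net of the ball of radius $2^j\epsilon$ around $m_\ell$, with mesh $\epsilon\max\{1,2^j\epsilon/T\}$. By the volume bound, we may take
$$|\mathsf N_{\ell,j}|\le(3\min\{2^j,T/\epsilon\})^d.$$
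Give each point of $\mathsf N_{\ell,j}$ the mass $1/(L2^{j+1}|\mathsf N_{\ell,j}|)$. Let $\nu$ be the $L$-fold product of the resulting probability measure. Sum (B.11) against $\nu$ and apply Markov's inequality. Outside an exceptional event, every net configuration $u$ satisfies
$$\frac{\mathcal L(u)-\mathcal L_0}2+\frac{a^2M}{512}\mathcal E(u)\le M\eta^{1/8}+\log\frac{5}{\alpha\,\nu(u)}. \tag{B.12}$$

**Step 3: Rounding the estimator.** Let $\pi$ attain $\mathcal E$, and put $r_\ell\triangleq\|\widehat\mu_{\pi(\ell)}-m_\ell\|$. Let $j_\ell\geq0$ be the least integer with $r_\ell\le2^{j_\ell}\epsilon$. Round $\widehat\mu_{\pi(\ell)}$ to a nearest point $u_{\pi(\ell)}\in\mathsf N_{\ell,j_\ell}$. The error is at most $\epsilon\max\{1,2r_\ell/T\}$, so
$$\|u_k-\widehat\mu_k\|\le\epsilon(4+2\|\widehat\mu_k\|/T). \tag{B.13}$$
We now compare the three quantities in (B.12) with their counterparts at $\widehat\mu$.

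*Likelihood.* Let $r_{ik}$ be the posterior class probabilities at $\widehat\mu$, and let $\widehat n_k\triangleq\sum_ir_{ik}$. Stationarity gives $\sum_ir_{ik}z_i=\widehat n_k\widehat\mu_k$. Jensen's inequality and the bound $F\ge f_{\widehat\mu_k}$ then give, respectively,
$$\mathcal L(u)\ge\mathcal L(\widehat\mu)-\frac12\sum_k\widehat n_k\|u_k-\widehat\mu_k\|^2,\qquad\mathcal L(\widehat\mu)\ge\frac12\sum_k\widehat n_k\|\widehat\mu_k\|^2.$$
By (B.13), rounding loses at most $16M\epsilon^2+8\epsilon^2T^{-2}(\mathcal L_0+\Gamma)$. With (B.10) and $\epsilon\le T/4$, we get
$$\mathcal L(u)-\mathcal L_0\ge\Gamma/2-CM\epsilon^2.$$

*Error.* For every $k$ and $\ell$, (B.13) implies $\|u_k-\widehat\mu_k\|\le8\epsilon+\|\widehat\mu_k-m_\ell\|/2$. Hence $\|\widehat\mu_k-m_\ell\|\le2\|u_k-m_\ell\|+16\epsilon$, and
$$\mathcal E\le8\mathcal E(u)+512\epsilon^2.$$

*Mass.* If $j_\ell\ge1$, then $2^{j_\ell}\le2r_\ell/\epsilon$. Thus, for every $\ell$,
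$$j_\ell\log2+\log|\mathsf N_{\ell,j_\ell}|\le8d\min\{r_\ell,T\}/\epsilon+\log^+(r_\ell/T).$$
Each center lies in the convex hull of the picks, so (B.10) gives $\log^+(r_\ell/T)\le\log(CLd)+n$. At most $L\mathcal E/T^2\le L$ indices have $r_\ell>T$. By Cauchy–Schwarz,
$$\log(1/\nu(u))\le CL\log(Ld)+8dL\sqrt{\mathcal E}/\epsilon+M\mathcal E/T^2.$$

Insert the three estimates into (B.12). For $T\ge C$, the term $M\mathcal E/T^2$ is absorbed by the left side. With $\psi\triangleq dL/M$ and a constant $C_1\ge1$, we obtain
$$\frac\Gamma M+\mathcal E\le C_1\Big(\epsilon^2+\frac{\psi\sqrt{\mathcal E}}\epsilon+\frac{\psi\log(Ld)}d+\eta^{1/8}\Big). \tag{B.14}$$

**Step 4: Upper bound.** If $\psi\ge T^2/16$, the claim follows from $\mathcal E\le T^2$. Otherwise take $\epsilon=\sqrt\psi$. By (A.7), the templates are $a/2$-separated, so $\log L\le Cd$. Then (B.14) gives $\mathcal E\le C(\psi+\sqrt{\psi\mathcal E}+\eta^{1/8})$. Hence $\mathcal E\le C\psi+\eta^{1/16}$, and $\eta^{1/16}=e^{-s^2/512}$.

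**Step 5: Lower bound.** We may assume $\psi\ge\eta^{1/16}$, since otherwise the claim is trivial.

Under the product law $\prod_iP_{\ell_i}$, the components orthogonal to the templates show that $\sum_\ell n_\ell\|\bar z_\ell-m_\ell\|^2$ dominates a $\chi^2_{L(d-1)}$ variable. It is thus below $dL/4$ with probability at most $e^{-cdL}$.

The actual conditional law has density at most $(1-\eta)^{-M}\le\exp(2dL\eta^{15/16})$ with respect to this product. By (B.9), $\Gamma/M\ge\psi/8$ outside an exceptional event.

Take $\epsilon^2=\min\{\psi,T^2\}/(64C_1)$ in (B.14). For $d\ge C\log L$ and $T\ge C$, the first, third and fourth terms on the right each contribute at most $\psi/64$. Therefore $C_1\sqrt{\mathcal E}/\epsilon\ge1/16$, which gives $\mathcal E\ge c\min\{\psi,T^2\}$. ∎

## C 3D reconstruction

*Proof of Corollary 4.1.* The volume $\lambda V_{\rm template}$ is feasible, and it has centers $m_\ell$. Its mixture is at least $f_{m_\ell}$ for every $\ell$. By optimality and (A.1), the mixture $F$ of $V^\star$ satisfies
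$$\sum_\ell\mathbb E_\ell[\log(F/f_{m_\ell});\mathcal C_\ell]\ge0.$$
Apply Jensen's inequality and Proposition B.1, with all indices and $\theta_\ell=P_\ell(\mathcal C_\ell)$. This gives
$$\frac1L\sum_\ell\min\{r_\ell^2,s^2\}\le512\,\eta^{1/8}\le\eta^{1/16},$$
which is the first claim. In particular, some $\ell$ has $r_\ell\le\eta^{1/32}$. When $\Pi=I$, the second claim follows with $R=R_{\pi(\ell)}^{-1}R_\ell$. ∎

## References

[1] A. Balanov, A. Zabatani and T. Bendory. Structure from noise: confirmation bias in particle picking in structural biology. arXiv:2507.03951, 2025. Numbering follows the April 2026 version.

[2] A. Balanov, W. Huleihel and T. Bendory. Einstein from noise: statistical analysis. arXiv:2407.05277, 2024.

[3] A. Balanov, T. Bendory and W. Huleihel. Confirmation bias in Gaussian mixture models. arXiv:2408.09718, 2024.

[4] A. Balanov and T. Bendory. A geometric analysis of initialization bias in spherical K-means in the weak signal regime. arXiv:2609.02205, 2026.

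[5] J. Yin and S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546, 2026.

[6] R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. *Proc. Natl. Acad. Sci. USA* 110, 2013.

[7] P. Coretto and C. Hennig. Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. arXiv:2311.06108, 2023.

[8] V. Serov, A. Balanov and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[9] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[10] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

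[11] E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022.

[12] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.

[13] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.* 28, 2004.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[15] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[16] Y. Demichel, A.-K. Fermin and P. Soulier. The diameter of an elliptical cloud. *Electron. J. Probab.* 20, 2015.

[17] A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 1949.

[18] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.
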